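# Linear or Nearly Quadratic: The Size of Faithful Convex Embeddings for an $\mathcal{ALCHI}$ Ontology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knowledge base (KB) embeddings represent facts by vectors and are expected to respect an ontology. The recent model BoxLitE learns weakly faithful embeddings for DL-Lite$^{\mathcal H}$ by convex optimization, with a guarantee that uses quadratically many parameters in the number $n$ of individuals. We determine, up to a factor $O(\log^2 n)$, how many parameters such a guarantee needs for every fixed $\mathcal{ALCHI}$ ontology. We consider all methods whose constraints and assertion losses are convex and chosen before the ABox is known, which can fit every consistent ABox, and which are weakly faithful for assertions. If merging symmetric individuals never destroys consistency, then $O(n)$ parameters suffice. For every other ontology, $\Omega(n^2/\log^2 n)$ parameters are necessary and $O(n^2)$ suffice. Without convexity, $O(n)$ always suffice. The lower bound needs no assumption on the shape of regions, on numerical precision, or on margins. It rests on a variant of the colourful Carathéodory theorem.

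## 1 Introduction

Region-based KB embeddings map individuals to vectors, and concepts and roles to regions (Gutiérrez-Basulto and Schockaert 2018; Abboud et al. 2020). A basic requirement is *weak faithfulness*: whatever the embedding predicts should be consistent with the KB (Özçep, Leemhuis, and Wolter 2020; Bourgaux et al. 2024).

The regions are usually convex, but the training problems are not. Lourenço et al. (2026) showed that training can be convex too. Their model BoxLitE turns a DL-Lite$^{\mathcal H}$ TBox into linear constraints and each assertion into a convex loss. Their Corollary 2 and Theorem 4 guarantee a weakly faithful solution in a dimension that is linear in the number $n$ of individuals. This amounts to $\Theta(n^2)$ parameters, enough to store a table of all facts. Two questions follow. Which ontologies allow a convex method with fewer parameters? And what happens in languages such as $\mathcal{ALC}$, where they expect nonconvexity?

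We answer both questions for each fixed $\mathcal{ALCHI}$ ontology. The answer covers all *faithful schemes*. These are the methods whose convex constraints and losses are fixed before the ABox is known, which can fit every consistent ABox, and which are weakly faithful for assertions. Specifically,

- we show that the deciding property is **mergeability**: identifying symmetric individuals of a consistent ABox preserves consistency;
- for mergeable ontologies, which include those in DL-Lite$^{\mathcal H}$ and $\mathcal{ELHI}^\bot$ with their usual assertions, the basic linear programming relaxation gives a faithful scheme with **$O(n)$ parameters**;
- for all other ontologies, we prove that every faithful scheme needs **$\Omega(n^2/\log^2 n)$ parameters**, and that $O(n^2)$ suffice.

**Main Contribution.** The main contribution is the lower bound. It applies to arbitrary convex sets and arbitrary real parameters, and a loss may read the vectors of all individuals. Once a language contains a single non-mergeable ontology, no extension of BoxLitE that remains a faithful scheme can improve the linear dimension bound by more than a factor $O(\log^2 n)$. The cost is due to convexity, since a constant dimension suffices without it. The hard ABoxes are dense, which cannot be avoided at this level of generality (Corollary 2).

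**Organization.** Section 2 fixes the logical notions and Section 3 defines schemes. Section 4 states the classification, and Section 5 the geometric theorem behind it. Section 6 discusses earlier work and Section 7 concludes. Complete proofs are in the appendix.

## 2 Basic Definitions: $\mathcal{ALCHI}$ Ontologies

A *role* $S$ is a role name $R$ or its inverse $R^-$. *Concepts* are built from concept names $A$ by
$$C ::= \top\mid\bot\mid A\mid\neg C\mid C\sqcap C\mid\exists S.C.$$
A *TBox* $\mathcal T$ is a finite set of concept inclusions and role inclusions, with the standard semantics.

An *ontology* is a pair $(\mathcal T,\Sigma)$, where $\mathcal T$ is a satisfiable TBox and $\Sigma$ is a finite nonempty set of concepts and role names that may occur in the data. *Assertions* have the form $D(a)$ or $R(a,b)$ with $D,R\in\Sigma$. In BoxLitE, $\Sigma$ consists of the concept names, the role names, and the concepts $\exists S.\top$.

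An *ABox* is a set of assertions over a finite set of individuals. It is *consistent* if it has a common model with $\mathcal T$. A *homomorphism* between ABoxes is a map on individuals that sends assertions to assertions. We write $[m]=\{1,\dots,m\}$. Constants in asymptotic notation may depend on the ontology.

**Type ABox.** The *type* of an element of a model of $\mathcal T$ is the set of subconcepts of $\mathcal T$ and $\Sigma$ that it satisfies. Let $\mathsf{Tp}$ be the finite set of all such types. The *type ABox* $\mathcal B$ has $\mathsf{Tp}$ as its set of individuals. It contains $D(t)$ if $D\in t$. It contains $R(t,t')$ if some model of $\mathcal T$ has an $R$-edge from an element of type $t$ to an element of type $t'$. The following link with constraint satisfaction is well known (Bienvenu et al. 2014).

**Lemma 1.** *An ABox is consistent iff it has a homomorphism to $\mathcal B$.*

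**Mergeability.** Let $G$ be a group of automorphisms of an ABox $\mathcal A$. The *quotient* $\mathcal A/G$ is obtained by replacing each individual $a$ by its orbit $Ga$.

**Definition 1.** An ontology is *mergeable* if $\mathcal A/G$ is consistent for every consistent ABox $\mathcal A$ and every group $G$ of automorphisms of $\mathcal A$.

**Example 1.** Let $\mathcal T=\{\exists R.A\sqsubseteq\neg A,\ \exists R.\neg A\sqsubseteq A\}$ and $\Sigma=\{R\}$. An ABox is consistent iff its underlying graph is bipartite. The ABox $\{R(a,b),R(b,a)\}$ is consistent, but its quotient under the swap of $a$ and $b$ is a loop. So this ontology is not mergeable.

## 3 Convex Embedding Schemes

Fix an ontology and a set of $n$ individuals.

**Definition 2.** A *scheme with $N$ parameters* consists of a convex set $Z\subseteq\mathbb R^N$ and a convex set $Z_\alpha\subseteq Z$ for every assertion $\alpha$. A point $z\in Z$ *satisfies* $\alpha$ if $z\in Z_\alpha$, and it satisfies an ABox if it satisfies each of its assertions. The scheme is *faithful* if

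1. every consistent ABox is satisfied by some $z\in Z$; and
2. whenever $z$ satisfies a consistent ABox $\mathcal A$ and an assertion $\alpha$, the ABox $\mathcal A\cup\{\alpha\}$ is consistent.

We write $\mathsf{par}(n)$ for the least number of parameters of a faithful scheme.

**Scheme Intuition.** The vector $z$ lists all trainable parameters. The set $Z$ is given by the hard constraints, and $Z_\alpha$ is the part of $Z$ where the loss of $\alpha$ is nonpositive. Condition 1 says that consistent data can be fitted. Condition 2 is weak faithfulness, restricted to assertions. For BoxLitE, the two conditions correspond to Theorem 4(iv) and Proposition 2 of Lourenço et al. (2026).

The sets may depend in any way on the ontology, on $n$, and on the names of individuals. They need not be closed, bounded, or efficiently described. Auxiliary variables that only serve to describe one set are not counted. Regularizers and negative sampling play no role in the definition. The sets may not depend on the ABox, since otherwise a method could run a reasoner and hard-code its answer.

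**Proposition 1.** *A scheme is faithful iff the ABoxes satisfied by some point are exactly the consistent ones. Every ontology has $\mathsf{par}(n)\le|\Sigma|n^2$.*

**The Simplex Scheme.** Let $e_t$, for $t\in\mathsf{Tp}$, be the unit vectors of $\mathbb R^{\mathsf{Tp}}$, and let $\Delta$ be their convex hull. Each individual $a$ gets a vector $z_a\in\Delta$. The regions are
$$\eta(D)=\operatorname{conv}\{e_t\mid D(t)\in\mathcal B\},\qquad \eta(R)=\operatorname{conv}\{(e_t,e_{t'})\mid R(t,t')\in\mathcal B\}.$$
The assertion $D(a)$ is satisfied if $z_a\in\eta(D)$, and $R(a,b)$ is satisfied if $(z_a,z_b)\in\eta(R)$.

Suppose we add the nonconvex constraint that every $z_a$ is a vertex of $\Delta$. Then Lemma 1 gives Conditions 1 and 2 for every ontology. So without convexity, $|\mathsf{Tp}|\,n$ parameters always suffice.

## 4 Size of Faithful Schemes

We can now state the classification.

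**Theorem 1.** *Let $(\mathcal T,\Sigma)$ be an $\mathcal{ALCHI}$ ontology.*

*i) If it is mergeable, then the simplex scheme is faithful. Moreover, $\mathsf{par}(n)=\Theta(n)$, unless every minimal inconsistent ABox is a single assertion, in which case $\mathsf{par}(n)=0$.*

*ii) If it is not mergeable, then $\mathsf{par}(n)=\Omega(n^2/\log^2n)$ and $\mathsf{par}(n)=O(n^2)$.*

*Sketch.* For i), a rational solution of the simplex scheme maps the ABox into a quotient of a power of $\mathcal B$, and this quotient is consistent.

For ii), we find a consistent ABox and a group $G$ with the following property. Two copies of the ABox can be linked consistently along any one $g\in G$, but not along all $g$ at once. We then take $m=\Theta(n)$ left copies and $m$ right copies, labelled by $x,y\in G^m$. Linking copy $i$ to copy $j$ along $x_i^{-1}y_j$ gives a consistent ABox for every labelling. For each pair $(i,j)$, convex separation yields affine functions that sum to zero, of which the one indexed by $x_i^{-1}y_j$ is positive on the embedding of that ABox. Theorem 2 below shows that this requires dimension $\Omega(m^2/\log^2m)$. ∎

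BoxLitE stores a bounded number of $d$-dimensional vectors per name. For a non-mergeable ontology, any faithful scheme with this layout has $d=\Omega(n/\log^2n)$. This already holds for the two axioms of Example 1.

Neither conjunction nor disjunction is enough, by itself, to force this cost.

**Corollary 1.** *An ontology is mergeable, and so has $\mathsf{par}(n)=O(n)$, in each of these cases:*

*i) no concept in $\mathcal T$ or $\Sigma$ uses $\neg$ (the language $\mathcal{ELHI}^\bot$);*

*ii) every existential restriction in $\mathcal T$ and $\Sigma$ has the form $\exists S.\top$ (the Boolean extension of DL-Lite$^{\mathcal H}$).*

Theorem 1 can also be read in terms of the amount of data. For a non-mergeable ontology, a convex method needs almost one parameter per fact.

**Corollary 2.** *Let the ontology be non-mergeable and let $M\le n^2$. Suppose Condition 1 is required only for ABoxes with at most $M$ assertions. Then $\Omega(M/\log^2M)$ parameters are necessary and $2M-1$ suffice.*

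## 5 The Geometric Lower Bound

**Theorem 2.** *For every $k\ge2$ there is $c_k>0$ such that the following holds for all $m\ge2$. For each $(i,j)\in[m]^2$, let $(\ell^{ij}_{\beta\gamma})_{\beta,\gamma\in[k]}$ be a $k\times k$ array of vectors in $\mathbb R^N$ in which every row and every column sums to zero. Suppose that for all $x,y\in[k]^m$ there is $z(x,y)\in\mathbb R^N$ with*
$$\langle\ell^{ij}_{x_iy_j},z(x,y)\rangle>0\qquad\text{for all }i,j\in[m].$$
*Then $N\ge c_k\,m^2/\log^2m$.*

Equivalently, in smaller dimension some *colouring* $(x,y)$ selects $m^2$ vectors whose convex hull contains the origin. If one vector could be picked freely from each array, the colourful Carathéodory theorem (Bárány 1982) would give this for all $N<m^2$. Here the $m^2$ picks are determined by only $2m$ colours.

The main difficulty is that the hypothesis controls one inner product per array. For $k\ge3$, the others may be arbitrarily larger. The proof therefore bounds only the selected inner products and handles the rest by a rank argument.

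*Sketch.* We rescale the vectors and average $z$ over all but a random $\Theta(1/\log m)$ fraction of the colours. Each selected inner product then has mean $1$ and depends only weakly on colours other than its own two.

Next we set aside a small *background* grid. If $N$ is small, a typical selected vector at $(i,j)$ is a short combination of selected vectors from row $i$, from column $j$, and from the background. We pair these three parts with the mixed difference of $z$ in $x_i$ and $y_j$. By the zero sums, the three results add up to about $1$ on average over $x_i,y_j$.

The background part is small by Cauchy–Schwarz. For fixed $j$, the column parts form the diagonal of a low-rank matrix whose off-diagonal entries are under control, so most of them are small. The same holds for the row parts, which gives a contradiction. ∎

## 6 Discussion on Convexity and Symmetry

**The choice of language.** Lourenço et al. (2026, Section 7) show that conjunction gives a nonconvex constraint on trainable box corners. Corollary 1 does not conflict with this. The simplex scheme fixes its regions in advance, and its dimension can be exponential in the size of the TBox. Our results concern growth in the data.

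Other work studies which KBs have models with convex *regions* (Gutiérrez-Basulto and Schockaert 2018; Özçep, Leemhuis, and Wolter 2020; Bourgaux et al. 2024). It does not require the *set of solutions* to be convex, which is the source of our lower bound.

**Linear programming.** Mergeability is a known condition in another form. It holds iff $\mathcal B$ has symmetric polymorphisms of all arities, that is, homomorphisms $\mathcal B^r/S_r\to\mathcal B$ for all $r$. One direction is immediate. For the other, apply such a map to $(h(ga))_{g\in G}$, where $h:\mathcal A\to\mathcal B$ is a homomorphism.

Kun et al. (2012) showed that this condition characterizes the constraint satisfaction problems decided by the basic linear programming relaxation. The simplex scheme is that relaxation, and the proof of its faithfulness is their rounding argument. Carvalho and Krokhin (2016) describe failure of the condition by automorphisms without a common fixed point, which suggested our use of group labels. Butti and Dalmau (2021) relate the condition to invariance under colour refinement.

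These results do not rule out convex methods that give individuals or pairs their own coordinates and constraints. Indeed, the scheme of Proposition 1 works for every ontology. Theorem 1 shows that no such method succeeds on a further ontology until it has nearly quadratic size.

**Intersection patterns.** By Proposition 1, $\mathsf{par}(n)$ is the least dimension in which the complex of consistent ABoxes is the nerve of a family of convex sets. Tancer (2013) surveys this parameter. Helly's theorem bounds it below by the size of a minimal inconsistent ABox minus one. In Example 1 these ABoxes are odd cycles, so that bound is only linear.

**Proof techniques.** For $k=2$, Theorem 2 concerns the sign-rank of the matrix with entries $x_iy_j\in\{\pm1\}$, for which the spectral bound of Forster (2002) gives $m$. The classification uses arbitrary $k$, where most signs are unspecified.

Several ingredients have precedents. Rescaling before bounding a rank appears in Forster's work and in Barak et al. (2011). Random restriction of high-entropy densities is used by Chan et al. (2016). Bounding leverage scores by the symmetry of a uniform sample appears in Cohen et al. (2015). Lemma 4 is a variant of the fact that perturbed identity matrices have high rank (Alon 2009).

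## 7 Conclusion and Future Work

For a fixed $\mathcal{ALCHI}$ ontology, the smallest faithful scheme has either at most linear or nearly quadratic size, and mergeability decides which. We do not know whether the factor $\log^2 n$ can be removed. It also remains open what sparse ABoxes cost when each loss may read only the vectors of its own names, and how the classification changes with counting or nominals.

## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** Given a model of $\mathcal T$ and $\mathcal A$, mapping each individual to its type is a homomorphism.

Conversely, let $h:\mathcal A\to\mathcal B$ be a homomorphism. For each individual $a$, take a model of $\mathcal T$ with an element $d_a$ of type $h(a)$, and form the disjoint union of these models. For each $R(a,b)\in\mathcal A$, add $(d_a,d_b)$ to $R$. Then close under the role inclusions.

Every new $S$-edge joins elements whose original types $t,t'$ are joined by an $S$-edge in some model of $\mathcal T$. So if $\exists S.C$ is a subconcept and $C\in t'$, then $\exists S.C\in t$ already. By induction on subconcepts, no element changes its type. The result is therefore a model of $\mathcal T$ and $\mathcal A$. ∎

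By Lemma 1, consistency is preserved under disjoint unions. Also, an ABox with a homomorphism to a consistent ABox is consistent.

**Proof of Proposition 1.** Suppose the scheme is faithful and $z$ satisfies $\mathcal A$. The empty ABox is consistent. Adding the assertions of $\mathcal A$ one at a time, Condition 2 shows that $\mathcal A$ is consistent. With Condition 1 this gives one direction, and the other is immediate.

There are at most $|\Sigma|n^2$ assertions. Let $Z$ be the convex hull of the indicator vectors of the consistent ABoxes, and let $Z_\alpha=\{z\in Z\mid z_\alpha=1\}$. A consistent ABox is satisfied by its indicator vector. If $z$ satisfies $\mathcal A$, then every ABox with positive weight in a convex decomposition of $z$ contains $\mathcal A$. So $\mathcal A$ is consistent. ∎

## B Proofs for Section 4

### B.1 Mergeable ontologies

**Proof of Theorem 1 i).** A homomorphism $h:\mathcal A\to\mathcal B$ gives the solution $z_a=e_{h(a)}$ of the simplex scheme.

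Conversely, suppose some point satisfies $\mathcal A$. The vectors $z_a$, together with the convex coefficients witnessing the assertions, solve a linear system with rational data. So there is a rational solution, say with common denominator $r$.

Let $\mathcal B^r$ be the ABox on $\mathsf{Tp}^r$ whose assertions are those that hold in $\mathcal B$ in every coordinate. It projects to $\mathcal B$, so it is consistent. The symmetric group $S_r$ acts on it by permuting coordinates. By mergeability, $\mathcal B^r/S_r$ is consistent.

Each $z_a$ describes a multiset of $r$ types, which is an individual of $\mathcal B^r/S_r$. For $R(a,b)\in\mathcal A$, the convex coefficients list $r$ pairs related by $R$ in $\mathcal B$. Their first components form the multiset of $a$, and their second components form the multiset of $b$. Concept assertions are treated in the same way. So $\mathcal A$ has a homomorphism to $\mathcal B^r/S_r$ and is consistent. By Proposition 1 the scheme is faithful, and $\mathsf{par}(n)\le|\mathsf{Tp}|\,n$.

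If every minimal inconsistent ABox is a single assertion, take $Z=\mathbb R^0$. Let $Z_\alpha=Z$ when $\{\alpha\}$ is consistent, and $Z_\alpha=\emptyset$ otherwise. This scheme is faithful.

In the remaining case, some inconsistent ABox is the union of two consistent ABoxes $\mathcal A^+$ and $\mathcal A^-$. Place $m=\Omega(n)$ disjoint copies of it on the $n$ individuals, and consider a faithful scheme with $N$ parameters. For each $\sigma\in\{+,-\}^m$, choose a point $z_\sigma$ that satisfies $\mathcal A^{\sigma_i}$ on copy $i$, for all $i$.

The polytopes $\operatorname{conv}\{z_\sigma\mid\sigma_i=+\}$ and $\operatorname{conv}\{z_\sigma\mid\sigma_i=-\}$ are disjoint, because a common point would satisfy all of copy $i$. Let $\varphi_i$ be an affine function that is positive on the first and negative on the second. The image of $(\varphi_1,\dots,\varphi_m)$ is an affine subspace that meets every open orthant of $\mathbb R^m$. No hyperplane does so. Hence $N\ge m$. ∎

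### B.2 Non-mergeable ontologies

Let $\mathcal A$ be an ABox with set of individuals $V$, and let $G$ be a group of automorphisms of $\mathcal A$. For $g_1,\dots,g_r\in G$, let $\mathcal A[g_1,\dots,g_r]$ be the ABox on $[r]\times V$ consisting of all assertions that the map $(p,v)\mapsto g_pv$ sends into $\mathcal A$. We use two properties.

- If $\mathcal A$ is consistent, then so is $\mathcal A[g_1,\dots,g_r]$.
- Its restriction to copies $p\ne q$ is a copy of $\mathcal A[1,g_p^{-1}g_q]$, because $g_p^{-1}$ is an automorphism.

Let $\mathcal A^{(r)}$ be the union of $\mathcal A[g_1,\dots,g_r]$ over all $g_1,\dots,g_r\in G$. In $\mathcal A^{(r)}$, each copy of $V$ carries a copy of $\mathcal A$. For $p\ne q$, the assertion $R((p,v),(q,w))$ is present iff $R(Gv,Gw)\in\mathcal A/G$.

**Lemma 2.** *If the ontology is not mergeable, there are a consistent ABox $\mathcal A$ and a group $G$ of automorphisms of $\mathcal A$ such that $\mathcal A^{(2)}=\bigcup_{g\in G}\mathcal A[1,g]$ is inconsistent.*

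*Proof.* Let $\mathcal A_0$ be consistent, with individuals $V_0$, and let $\mathcal A_0/G_0$ be inconsistent.

We first show that $\mathcal A_0^{(r)}$ is inconsistent for $r>|\mathsf{Tp}|^{|V_0|}$. A homomorphism $h:\mathcal A_0^{(r)}\to\mathcal B$ would satisfy $h(p,\cdot)=h(q,\cdot)$ for some $p\ne q$. Pick a representative $v$ of each orbit and send that orbit to $h(p,v)$. This preserves concept assertions. It also preserves role assertions, because $R(G_0v,G_0w)\in\mathcal A_0/G_0$ implies $R((p,v),(q,w))\in\mathcal A_0^{(r)}$. So $\mathcal A_0/G_0$ would map to $\mathcal B$, a contradiction.

Since $\mathcal A_0^{(1)}$ is consistent, there is an $r$ such that $\mathcal A_0^{(r)}$ is consistent and $\mathcal A_0^{(2r)}$ is not. Put $\mathcal A=\mathcal A_0^{(r)}$. Let $G=\mathbb Z_r\times G_0$ act on $[r]\times V_0$, with $\mathbb Z_r$ shifting the copies cyclically. These maps are automorphisms, and $\mathcal A/G\cong\mathcal A_0/G_0$. By the description above, $\mathcal A^{(2)}\cong\mathcal A_0^{(2r)}$. ∎

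**Proof of Theorem 1 ii).** The upper bound is in Proposition 1. For the lower bound, take $\mathcal A$ and $G$ from Lemma 2, let $V$ be the individuals of $\mathcal A$, and put $m=\lfloor n/(2|V|)\rfloor$. We have $|G|\ge2$, since $\mathcal A[1,1]$ is consistent.

Consider a faithful scheme with $N$ parameters. For all $x,y\in G^m$, choose a point $z(x,y)$ that satisfies the consistent ABox $\mathcal A[x_1,\dots,x_m,y_1,\dots,y_m]$.

Fix $i,j\in[m]$. For $g\in G$, define the nonempty polytope
$$K_g=\operatorname{conv}\{z(x,y)\mid x_i^{-1}y_j=g\}.$$
By convexity, every point of $K_g$ satisfies $\mathcal A[1,g]$ on copies $i$ and $m+j$. A point in all the $K_g$ would satisfy a copy of $\mathcal A^{(2)}$. So $\bigcap_gK_g=\emptyset$ by Proposition 1.

The polytope $\prod_gK_g$ is therefore disjoint from the diagonal subspace $\{(z,\dots,z)\mid z\in\mathbb R^N\}$. Strict separation gives vectors $v_g$ with $\sum_gv_g=0$ and $\sum_g\mu_g>0$, where $\mu_g=\min_{z\in K_g}\langle v_g,z\rangle$. Define
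$$\varphi^{ij}_g(z)=\langle v_g,z\rangle-\mu_g+\frac1{|G|}\sum_{g'\in G}\mu_{g'}.$$
Then $\sum_g\varphi^{ij}_g=0$, and $\varphi^{ij}_g>0$ on $K_g$.

For $\beta,\gamma\in G$, let $\ell^{ij}_{\beta\gamma}\in\mathbb R^{N+1}$ be the coefficient vector of $\varphi^{ij}_{\beta^{-1}\gamma}$. Each row and each column of this array runs through all of $G$, so it sums to zero. Also $\langle\ell^{ij}_{x_iy_j},(z(x,y),1)\rangle>0$ for all $x,y,i,j$. Theorem 2 with $k=|G|$ gives $N+1\ge c_km^2/\log^2m$. ∎

### B.3 The corollaries

**Proof of Corollary 1.** Let $\mathcal I$ be a model of $\mathcal T$ and $\mathcal A$, and let $G$ be a group of automorphisms of $\mathcal A$.

i) In the direct power $\mathcal I^G$, a tuple satisfies a negation-free concept iff all its components do. So $\mathcal I^G$ is a model of $\mathcal T$. It is a model of $\mathcal A$ when $a$ is interpreted as $((ga)^{\mathcal I})_{g\in G}$. The type of this tuple is the intersection of the types of its components, which depends only on the orbit of $a$. So the types define a homomorphism $\mathcal A/G\to\mathcal B$.

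ii) Let $\bar a$ be a fixed representative of the orbit of $a$. For each $R(a,b)\in\mathcal A$, add $(\bar a^{\mathcal I},\bar b^{\mathcal I})$ to $R$, and close under the role inclusions. By symmetry, $\bar a$ already has an $R$-successor in $\mathcal A$, and $\bar b$ has an $R$-predecessor. So no concept $\exists S.\top$ changes its extension, and hence no concept in $\mathcal T$ or $\Sigma$ does. Interpreting $Ga$ as $\bar a^{\mathcal I}$ gives a model of $\mathcal T$ and $\mathcal A/G$. ∎

**Proof of Corollary 2.** Every ABox on $\lfloor\sqrt{M/|\Sigma|}\rfloor$ individuals has at most $M$ assertions. Restricting the scheme to that many individuals gives a faithful scheme, and Theorem 1 ii) applies.

For the upper bound we use a theorem of Wegner: every finite simplicial complex of dimension $d$ is the nerve of a family of convex sets in $\mathbb R^{2d+1}$ (see Tancer 2013). Apply it to the complex of consistent ABoxes with at most $M$ assertions, which has dimension at most $M-1$. Put $Z=\mathbb R^{2M-1}$, and let $Z_\alpha=\emptyset$ whenever $\{\alpha\}$ is inconsistent. ∎

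## C Proofs for Section 5

### C.1 Tools

A real function $f$ on the uniform product space $[k]^M$ has an orthogonal decomposition $f=\sum_{S\subseteq[M]}f^S$. The component $f^S$ depends only on the coordinates in $S$, and averaging over any one of them turns it into zero. Norms of functions refer to the uniform probability measure. We use two published results.

**Matrix scaling** (Sinkhorn 1967). The rows and columns of a matrix with positive entries can be multiplied by positive numbers so as to obtain any prescribed positive row sums and column sums with the same total.

**Hypercontractivity** (O'Donnell 2014, Chapter 10, General Hypercontractivity Theorem). For $Q>2$ and $0\le\rho\le k^{1/Q-1/2}/\sqrt{Q-1}$,
$$\sum_S\rho^{2|S|}\|f^S\|_2^2\le\|f\|_{Q/(Q-1)}^2.$$
In particular, $\rho^2=1/(kQ)$ is allowed.

We also need two facts from linear algebra.

**Lemma 3.** *Every finite family of vectors $v_e\in\mathbb R^N$ has* leverage scores *$h_e\ge0$ with $\sum_eh_e\le N$. They are permuted along with the vectors. If $h_e\le1/2$, then $v_e=\sum_{f\ne e}\lambda_fv_f$ for some coefficients with $\sum_f\lambda_f^2\le1$.*

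*Proof.* Let $L$ be the matrix with rows $v_e$. Let $P$ be the orthogonal projection onto its column space, and put $h_e=P_{ee}$. Then $\sum_eh_e=\operatorname{rank}L\le N$. From $PL=L$ we get $(1-h_e)v_e=\sum_{f\ne e}P_{ef}v_f$. From $P^2=P$ we get $\sum_{f\ne e}P_{ef}^2=h_e(1-h_e)$. So $\lambda_f=P_{ef}/(1-h_e)$ satisfies $\sum_f\lambda_f^2=h_e/(1-h_e)\le1$. ∎

The nuclear norm $\|Y\|_*$ is the sum of the singular values $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$. It satisfies $\sum_i|Y_{ii}|\le\|Y\|_*$ and $\|YY'\|_*\le\|Y\|_F\|Y'\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. In particular, $\|Y\|_*\le\sqrt u\,\|Y\|_F$ for a $u\times u$ matrix.

**Lemma 4.** *Let $X$ and $Y$ be square matrices that agree off the diagonal. Then at most $\operatorname{rank}X+16\|Y\|_*$ indices $i$ satisfy $|X_{ii}|\ge1/4$.*

*Proof.* Such an index has $|Y_{ii}|\ge1/8$ or $|(X-Y)_{ii}|\ge1/8$. The first holds for at most $8\|Y\|_*$ indices. Let $r=\operatorname{rank}X$, and suppose the second holds for $r+j$ indices, with $j\ge1$. Since $X-Y$ is diagonal, Weyl's inequality gives
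$$\tfrac18\le\sigma_{r+j}(X-Y)\le\sigma_{r+1}(X)+\sigma_j(Y)\le\|Y\|_*/j.$$
So $j\le8\|Y\|_*$. ∎

### C.2 Proof of Theorem 2

Set
$$\delta=\frac1{(1000k)^2},\quad Q=2\ln m,\quad s=\left\lfloor\frac{\delta m}{8k^5(8k^2+1)Q}\right\rfloor,\quad u=8k^2s,\quad t=s+u.$$
The hypothesis implies $N\ge1$. By decreasing $c_k$, we may therefore assume that $m$ is large enough that $Q>2$ and $s\ge1$. We prove $N\ge s^2/(4k^2)$, which suffices.

Write $\ell^{ij}$ for the function $(x,y)\mapsto\ell^{ij}_{x_iy_j}$, and put $F_{ij}=\langle\ell^{ij},z\rangle$. Let $E_p$ denote averaging over $x_p$, and let $E'_q$ denote averaging over $y_q$. Put $D_p=\mathrm{id}-E_p$ and $D'_q=\mathrm{id}-E'_q$. These operators commute. The zero sums say that
$$E_i\ell^{ij}=E'_j\ell^{ij}=0.$$

**Step 1: Scaling.** Consider the positive matrix with entries $F_{ij}(x,y)$, with rows indexed by $(i,j)$ and columns by $(x,y)$. Scale it so that its rows have mean $1$ and its columns have sum $m^2$. This amounts to multiplying each array and each $z(x,y)$ by a positive number, which preserves the hypotheses. So we may assume that $F_{ij}$ has mean $1$ and that $0<F_{ij}\le m^2$.

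Fix $i,j$. For a set $S$ of coordinates, let $d(S)$ count those other than $x_i$ and $y_j$. Fixing $x_i$ and $y_j$ turns $F_{ij}$ into a function $f$ with $\|f\|_1\le k^2$ and $\|f\|_\infty\le m^2$. Hence
$$\|f\|_{Q/(Q-1)}\le\|f\|_\infty^{1/Q}\,\|f\|_1^{1-1/Q}\le \mathrm{e}\,k^2.$$
Apply hypercontractivity to $f$ and average over $x_i,y_j$. This gives
$$\sum_S(kQ)^{-d(S)}\|F_{ij}^S\|_2^2\le8k^4.\tag{1}$$

**Step 2: Sampling.** Choose independent uniformly random injections $\pi,\pi':[t]\to[m]$. Keep the arrays indexed by $(\pi(i),\pi'(j))$ for $i,j\in[t]$. Replace $z$ by its average over all coordinates outside the sample, and renumber the sample by $[t]$. We keep the names $\ell^{ij}$, $z$ and $F_{ij}$.

The zero sums still hold. Since $\ell^{ij}$ depends only on sampled coordinates, the new $F_{ij}$ is the average of the old one over the other coordinates. So it retains exactly the components whose sets $S$ lie inside the sample.

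From now on, $\mathbb E$ and $\Pr$ refer to both the sample and a uniform colouring $(x,y)\in[k]^t\times[k]^t$. Their joint distribution is invariant under permuting the left indices, and under permuting the right indices.

**Claim 1.** *For all $i\ne p$ and $j\ne q$ in $[t]$,*
$$\mathbb E(E_iE'_jF_{ij}-1)^2\le\delta,\tag{2}$$
$$\mathbb E(D_pF_{ij})^2\le\delta/u,\qquad\mathbb E(D'_qF_{ij})^2\le\delta/u,\tag{3}$$
$$\mathbb E(D_pD'_qF_{ij})^2\le\delta/u^2.\tag{4}$$

*Proof.* Put $\zeta=\delta/(8k^4)$, so that $t/m\le\zeta/(kQ)$. Given $\pi(i)$ and $\pi'(j)$, a set $S$ lies inside the sample with probability at most $(t/m)^{d(S)}$. Since $\zeta\le1/4$, we have $d^2\zeta^d\le\zeta$ for all integers $d\ge0$. By (1), the new function therefore satisfies
$$\mathbb E\sum_Sd(S)^2\|F_{ij}^S\|_2^2\le8k^4\zeta=\delta.$$

The function $E_iE'_jF_{ij}-1$ is a sum of components with $d(S)\ge1$, which gives (2).

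The operator $D_p$ keeps exactly the components whose set contains $x_p$, and similarly for $D'_q$. Hence each of the sums
$$\sum_{p\ne i}\mathbb E(D_pF_{ij})^2,\qquad\sum_{q\ne j}\mathbb E(D'_qF_{ij})^2,\qquad\sum_{p\ne i,\ q\ne j}\mathbb E(D_pD'_qF_{ij})^2$$
is at most $\delta$. By invariance, all terms within a sum are equal. As $t-1\ge u$, we obtain (3) and (4). ∎

Define the mixed differences $w_{pq}=D_pD'_qz$. For $p\ne i$ and $q\ne j$ we have
$$\langle\ell^{ij},w_{pq}\rangle=D_pD'_qF_{ij},\tag{5}$$
$$E'_j\langle\ell^{ij},w_{pj}\rangle=E'_jD_pF_{ij},\tag{6}$$
$$E_iE'_j\langle\ell^{ij},w_{ij}\rangle=E_iE'_jF_{ij}.\tag{7}$$
Identity (5) holds because $\ell^{ij}$ does not depend on $x_p$ or $y_q$. For (6), write $w_{pj}=D_pz-E'_jD_pz$. The second term does not depend on $y_j$, so it contributes nothing because $E'_j\ell^{ij}=0$. For (7), expand $w_{ij}=z-E_iz-E'_jz+E_iE'_jz$. The last three terms contribute nothing for the same reason.

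**Step 3: Decomposing a selected vector.** Call $[s]$ the *background*, and let $U=[t]\setminus[s]$, so that $|U|=u$. For $i,j\in U$, consider the $(s+1)^2$ vectors $\ell^{ab}(x,y)$ with $a\in[s]\cup\{i\}$ and $b\in[s]\cup\{j\}$. Let $h_{ij}$ be the leverage score of $\ell^{ij}(x,y)$ in this family. By invariance, all scores in the family have the same expectation. So $\mathbb Eh_{ij}\le N/s^2$.

Call $(i,j)$ *regular* if $h_{ij}\le1/2$ for all $k^2$ values of $(x_i,y_j)$, with the other colours unchanged. Regularity does not depend on $x_i$ or $y_j$. By Markov's inequality,
$$\Pr[(i,j)\text{ is not regular}]\le k^2\Pr[h_{ij}>1/2]\le2k^2N/s^2.\tag{8}$$

If $(i,j)$ is regular, Lemma 3 gives
$$\ell^{ij}=\underbrace{\sum_{b\in[s]}\lambda^{ij}_{ib}\,\ell^{ib}}_{\mathsf{row}^{ij}}+\underbrace{\sum_{a\in[s]}\lambda^{ij}_{aj}\,\ell^{aj}}_{\mathsf{col}^{ij}}+\underbrace{\sum_{a,b\in[s]}\lambda^{ij}_{ab}\,\ell^{ab}}_{\mathsf{back}^{ij}}.\tag{9}$$
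The coefficients depend on the sample and the colouring, and their squares sum to at most $1$. If $(i,j)$ is not regular, we set all coefficients, and hence all three parts, to zero.

**Step 4: The background part is small.** By Cauchy–Schwarz, (5) and (4),
$$\mathbb E\langle\mathsf{back}^{ij},w_{ij}\rangle^2\le\sum_{a,b\in[s]}\mathbb E(D_iD'_jF_{ab})^2\le s^2\delta/u^2\le\delta.$$
Averaging does not increase the second moment, so
$$\Pr\big[\,|E_iE'_j\langle\mathsf{back}^{ij},w_{ij}\rangle|\ge1/4\,\big]\le16\delta.\tag{10}$$

**Step 5: The row and column parts are small.**

**Claim 2.** *For independent uniformly random $i,j\in U$,*
$$\Pr\big[\,|E_iE'_j\langle\mathsf{col}^{ij},w_{ij}\rangle|\ge1/4\,\big]\le1/5.$$
*The same bound holds with $\mathsf{row}^{ij}$ in place of $\mathsf{col}^{ij}$.*

*Proof.* Fix $j\in U$. For each sample and colouring, define the $U\times U$ matrix
$$X_{ip}=E'_j\langle\mathsf{col}^{ij},w_{pj}\rangle=E'_j\sum_{a\in[s]}\lambda^{ij}_{aj}\,\langle\ell^{aj},w_{pj}\rangle.$$
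For each $a$ and each of the $k$ values of $y_j$, the summand is a factor depending on $i$ times a factor depending on $p$. So $\operatorname{rank}X\le ks$.

Define three more $U\times U$ matrices:
$$\begin{aligned}
Y^1_{ip}&=\mathbf 1[p\ne i\text{ and }(i,j)\text{ is regular}]\cdot E'_jD_pF_{ij},\\
Y^2_{ip}&=\mathbf 1[p\ne i]\cdot E'_j\langle\mathsf{row}^{ij},w_{pj}\rangle,\\
Y^3_{ip}&=E'_j\langle\mathsf{back}^{ij},w_{pj}\rangle.
\end{aligned}$$
Then $X$ and $Y=Y^1-Y^2-Y^3$ agree off the diagonal. If $(i,j)$ is regular, this follows for row $i$ from (9) and (6). Otherwise row $i$ is zero in all four matrices. We now bound the three nuclear norms.

- By (3), $\mathbb E\|Y^1\|_F^2\le u\delta$. Hence $\mathbb E\|Y^1\|_*\le u\sqrt\delta$.

- For $p\ne i$, Cauchy–Schwarz, (5) and (4) give
$$\mathbb E(Y^2_{ip})^2\le\sum_{b\in[s]}\mathbb E(D_pD'_jF_{ib})^2\le s\delta/u^2\le\delta/u.$$
Hence $\mathbb E\|Y^2\|_*\le u\sqrt\delta$ as well.

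- By (5), $Y^3=E'_j(\Lambda W)$, where $\Lambda_{i,(a,b)}=\lambda^{ij}_{ab}$ and $W_{(a,b),p}=D_pD'_jF_{ab}$ for $a,b\in[s]$. We always have $\|\Lambda\|_F^2\le u$, and (4) gives $\mathbb E\|W\|_F^2\le s^2\delta/u\le u\delta$. Hence $\mathbb E\|Y^3\|_*\le\mathbb E\big(\|\Lambda\|_F\|W\|_F\big)\le u\sqrt\delta$.

So $\mathbb E\|Y\|_*\le3u\sqrt\delta$. By Lemma 4, a uniformly random $i\in U$ satisfies
$$\Pr[\,|X_{ii}|\ge1/4\,]\le ks/u+48\sqrt\delta.$$

The quantity in the claim is $E_iX_{ii}$. If $|E_iX_{ii}|\ge1/4$, then $|X_{ii}|\ge1/4$ for at least one of the $k$ values of $x_i$. The probability in the claim is therefore at most
$$k^2s/u+48k\sqrt\delta=0.125+0.048<1/5.$$
The hypotheses and the construction are symmetric in $x$ and $y$, so the bound for $\mathsf{row}^{ij}$ follows in the same way. ∎

**Step 6: Conclusion.** Let $i,j\in U$ be independent and uniformly random. By (2), the event $E_iE'_jF_{ij}\le3/4$ has probability at most $16\delta$. Combine this with (10) and Claim 2. With probability at least $1-32\delta-2/5>1/2$, both of the following hold:

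- $E_iE'_jF_{ij}>3/4$;
- each of $E_iE'_j\langle\mathsf{row}^{ij},w_{ij}\rangle$, $E_iE'_j\langle\mathsf{col}^{ij},w_{ij}\rangle$ and $E_iE'_j\langle\mathsf{back}^{ij},w_{ij}\rangle$ is less than $1/4$.

For a regular pair, (7) and (9) say that these three numbers add up to $E_iE'_jF_{ij}$. So in this event $(i,j)$ is not regular. By (8), $2k^2N/s^2>1/2$. Hence
$$N>\frac{s^2}{4k^2}=\Omega_k\!\left(\frac{m^2}{\log^2m}\right).\qquad∎$$
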